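# Self-Concordant Control Barrier Functions: The optimal barrier parameter of a predictive safe set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large the self-concordance parameter of an interior-point barrier must be if it is also a control barrier function (CBF), meaning that some admissible input keeps its increase per step below a constant. We treat discrete-time linear systems with polytopic constraints. For every full-dimensional control invariant polytope, the least parameter equals the *depth* of the set, a possibly infinite count of how the dynamics force faces into faces. For the safe set of a model predictive controller with horizon $N$, $n$ states and $m$ inputs, the depth is at most $n+m(N-1)$, given a rank condition and a polytopic terminal set interior to the safe set. One fixed system with three states attains this bound for every $N\ge3$, while with two states the depth is bounded in $N$. The maximal safe invariant set can have infinite depth even when it is a square, and then has no self-concordant CBF. Whenever it is a polytope of infinite depth and the system is controllable, barrier-based predictive control is optimal, up to a constant factor, for certifying nearly all of it.

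## I. Introduction

Barrier functions are used both to certify safety and to solve convex programs. In control, a barrier must not grow too quickly along some admissible input [3], [4]. In optimization, it must be self-concordant [8]. Its parameter $\nu$ then bounds its logarithmic growth and enters the $O(\sqrt\nu)$ iteration bound of path-following methods.

The two uses meet in model predictive control (MPC). Following [2], the authors of [1] show that the least total constraint violation along a prediction is a CBF, the *predictive control barrier function (PCBF)*. They conjecture that replacing the penalties by barriers gives a reciprocal CBF for the same safe set. For linear systems this holds once the inputs also carry a barrier, by the arguments of barrier-based MPC [5], [6] (see also [7]). The resulting value function is a barrier in both senses, with a parameter bound proportional to the horizon.

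The safe set, however, lies in $\mathbb R^n$ whatever the horizon. Every convex body in $\mathbb R^n$ has a barrier with parameter $n$ [9], and for polytopes this is optimal [8, Proposition 2.3.6]. This suggests a question: *is the growth with the horizon an artefact of prediction, or is it forced by the CBF property?*

Known lower bounds on the parameter, such as those in [8] and [10], use only the shape of the set, so they cannot exceed $n$. To our knowledge, no bound that uses the dynamics has been given. In this work we compute the optimal parameter exactly.

*Contributions:* For linear systems with polytopic constraints:

- We prove that the least parameter of a self-concordant CBF on a full-dimensional control invariant polytope equals its depth (Theorem 1). For trivial dynamics this reduces to the classical value $n$.
- Under a rank condition and an interior polytopic terminal set, we bound the depth of predictive safe sets by $n+m(N-1)$. The bound is attained when $n=3m$, and there is a horizon-independent bound when $n=2$ (Theorem 2).
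- For controllable systems whose maximal safe invariant set is a polytope, we show that the cost of certifying a $(1-\epsilon)$-scaled copy is either bounded or of order $\log(1/\epsilon)$. In the second case barrier-based MPC attains the optimal order (Theorem 3).

*Outline:* Section II states the problem and recalls the facts we use. Section III defines the depth and proves the three theorems. Section IV computes the depth in two examples, and Section V concludes.

*Notation:* A convex body is a compact convex set with non-empty interior. We write $\mathrm{Int}(C)$, $\mathrm{ri}(C)$ and $C^\circ$ for the interior, relative interior and polar of $C$. Polytopes are bounded. Faces are non-empty and include the polytope itself, and $G(x)$ is the face that has $x$ in its relative interior.

## II. Preliminaries

This section fixes the setting and collects known results.

### A. Problem formulation

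We study the system

$$x^+=Ax+Bu,\qquad x\in\mathbb X\subset\mathbb R^n,\quad u\in\mathbb U\subset\mathbb R^m, \tag{1}$$

where $\mathbb X$ and $\mathbb U$ are polytopes with the origin in their interiors. A set $C$ is *control invariant* if every $x\in C$ has a *safe successor*, that is, a point of $(Ax+B\mathbb U)\cap C$. The largest control invariant subset of $\mathbb X$ is the *maximal safe invariant set* $\mathbb X_\infty$.

Let $\mathbb X_f\subseteq\mathbb X$ be a control invariant polytope, possibly $\{0\}$. The *predictive safe set* $\mathbb X_N^0$ consists of the states that can be steered to $\mathbb X_f$ in $N$ steps without violating the constraints. It is the zero set of the PCBF of [1]. It is a control invariant polytope and grows with $N$.

### B. Safety and barrier certificates

**Definition II.1** (Self-concordant barrier [8]). Let $C$ be a convex body and $\nu\ge1$. A convex $C^3$ function $F$ on $\mathrm{Int}(C)$ is a *$\nu$-barrier* if it tends to infinity at $\partial C$ and its derivatives along every line satisfy $|F'''|\le2(F'')^{3/2}$ and $(F')^2\le\nu F''$.

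**Definition II.2** (Control barrier). Let $K\ge0$. A $\nu$-barrier $F$ on $C$ is a *$(\nu,K)$-control barrier* if for every $x\in\mathrm{Int}(C)$ there is $u\in\mathbb U$ with

$$Ax+Bu\in\mathrm{Int}(C),\qquad F(Ax+Bu)\le F(x)+K. \tag{2}$$

We denote by $\nu^*(C)$ the infimum of all $\nu$ for which such a barrier exists for some $K$, with $\inf\emptyset=\infty$.

In terms of $h=e^{-F}$, condition (2) is the exponential CBF condition $h(x^+)\ge e^{-K}h(x)$ of [4]. The case $K=0$ is the non-increase condition of [1].

### C. Results on self-concordance

**Lemma II.1.** *Let $F$ be a $\nu$-barrier on a convex body $C$, and let $x\in\mathrm{Int}(C)$.*

*(a) [8, Theorem 2.1.1] If $v^\top\nabla^2F(x)v<1$, then $x+v\in\mathrm{Int}(C)$.*

*(b) [8, Proposition 2.3.2] For $y\in C$ and $\theta\in(0,1]$, we have $F(\theta x+(1-\theta)y)\le F(x)+\nu\log(1/\theta)$.*

*(c) [11, Proposition 13.11] Minimizing $F$ over some of its variables gives a $\nu$-barrier on the projection of $C$.*

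*(d) [9, Theorem 2] The universal barrier $\Phi_C(x)=\log\mathrm{vol}\,(C-x)^\circ$ is a $(\dim C)$-barrier.*

We next recall the barrier-based MPC of [5], with the weight recentering described in [6]. Write $\mathbb X\times\mathbb U=\{p:\alpha_j^\top p\le1\ \forall j\}$. This set is bounded, so there are weights $w_j\ge1$ with $\sum_jw_j\alpha_j=0$. Then $\phi(p)=-\sum_jw_j\log(1-\alpha_j^\top p)$ is a $\nu_0$-barrier with $\nu_0=\sum_jw_j$, and $\phi\ge\phi(0)=0$. Define

$$W_N(x)=\min\Big\{\sum_{i=0}^{N-1}\phi(x_i,u_i):\ x_0=x,\ x_{i+1}=Ax_i+Bu_i,\ x_N=0\Big\}.$$

**Lemma II.2.** *If $(A,B)$ is controllable, $\mathbb X_f=\{0\}$ and $N\ge n$, then $W_N$ is an $(N\nu_0,0)$-control barrier on $\mathbb X_N^0$.*

*Proof.* The plans that satisfy the equality constraints form a subspace, and the zero plan is strictly feasible. In this subspace the objective is an $N\nu_0$-barrier on the polytope of feasible plans. By controllability the subspace projects onto $\mathbb R^n$, so Lemma II.1(c) applies. Shifting the optimal plan and appending $(0,0)$ gives $W_N(x_1)\le W_N(x)-\phi(x,u_0)$. ∎

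**Remarks.** The conjecture of [1] fails if only the states carry a barrier. For $x^+=2x+u$ with $|x|\le2$, $|u|\le1$ and $\mathbb X_f=\{0\}$, every feasible plan stays in $[-1,1]$, so the value function is bounded. For nonlinear systems it can fail even with input barriers. For $x^+=2x+\sin u$ with $|x|,|u|\le2$, the same trajectories can be realized with $|u|\le\pi/2$.

## III. Optimal Control Barriers

In Sections III-A to III-C, $C\subset\mathbb R^n$ is a control invariant polytope with non-empty interior. We fix $\bar x\in\mathrm{Int}(C)$ and a point $b_G\in\mathrm{ri}(G)$ for each face $G$. We write $C=\{x:s(x)\ge0\ \forall s\in\mathcal S\}$, where $\mathcal S$ contains one affine *slack* per facet, scaled so that $s(\bar x)=1$.

### A. Depth of a safe set

For a face $G$, let $\sigma(G)$ be the smallest face containing all safe successors of points of $G$. Clearly $G\subseteq H$ implies $\sigma(G)\subseteq\sigma(H)$.

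**Lemma III.1.** *Every $x\in\mathrm{ri}(G)$ has a safe successor in $\mathrm{ri}(\sigma(G))$.*

*Proof.* The set $(AG+B\mathbb U)\cap C$ is non-empty and convex. Any point $Ax'+Bu'$ of its relative interior, with $x'\in G$ and $u'\in\mathbb U$, lies in $\mathrm{ri}(\sigma(G))$. Write $x=\theta x'+(1-\theta)x''$ with $x''\in G$ and $\theta\in(0,1]$, and let $u''$ give a safe successor of $x''$. The input $\theta u'+(1-\theta)u''$ then takes $x$ into $\mathrm{ri}(\sigma(G))$. ∎

**Definition III.1** (Depth). Form a directed graph on the faces of $C$, with a *successor arc* $G\to\sigma(G)$ for every $G$ and an *inclusion arc* $G\to H$ whenever $G\subsetneq H$. The *length* of a walk is its number of inclusion arcs. Let $d(G)$ be the supremum of the lengths of the walks starting at $G$. The *depth* of $C$ is $D(C)=\max_Gd(G)$.

The depth is infinite exactly when some closed walk has positive length. If it is finite, then $\sigma(C)=C$, since otherwise $C\to\sigma(C)\to C$ would be such a walk. In that case

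$$d(C)=0,\qquad d(\sigma(G))\le d(G),\qquad d(G)\ge d(H)+1\ \text{ for } G\subsetneq H. \tag{3}$$

We always have $D(C)\ge n$, with equality if no successor arc lowers the dimension.

We will see that $d(G)$ is the least rate at which a control barrier can blow up at $G$. Self-concordance forces a higher rate on smaller faces, while (2) forbids the rate to rise along the dynamics.

### B. Lower bound on the parameter

The next lemma also covers inner approximations of $C$. Let
$$C_\epsilon=\{x:s(x)\ge\epsilon\ \forall s\in\mathcal S\}=\bar x+(1-\epsilon)(C-\bar x).$$

**Lemma III.2.** *For every walk of length $\ell$ there is a constant $c$, depending only on the walk and on $A,B,\mathbb U,C,\bar x$, with the following property. Let $0<t\le1/2$ and $0\le\epsilon\le t/2$. Let $F$ be a $(\nu,K)$-control barrier on a convex body $C'$ with $C_\epsilon\subseteq C'\subseteq C$. Then*

$$(\ell-\nu)\log(1/t)\le c(\nu+K).$$

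*If the walk is closed, then $\ell\log(1/t)\le c(\nu+K)$.*

*Proof.* The constant $c$ may change from line to line. We start with a comparison rule. Let $x\in\mathrm{Int}(C')$ and $L\ge1$, and suppose that $s(y)\ge t$ and $s(x)\le Ls(y)$ for all $s\in\mathcal S$. Put $\theta=1/(2L)$ and $y'=(y-\theta x)/(1-\theta)$. Then $s(y')\ge s(y)/2\ge\epsilon$, so $y'\in C'$. Lemma II.1(b) gives

$$F(y)\le F(x)+\nu\log(2L). \tag{4}$$

Let $p_G=(1-t)b_G+t\bar x$. All slacks are at least $t>\epsilon$ at $p_G$, so $p_G\in\mathrm{Int}(C')$. Let $M\ge1$ bound the slacks on $C$, and let $\beta\in(0,1]$ be a lower bound on all non-zero values $s(b_G)$. Then $s(p_G)=t$ if $s$ vanishes on $G$, and $s(p_G)\ge\beta$ otherwise.

*Successor arcs.* Let $u$ satisfy (2) at $p_G$, and put $x^+=Ap_G+Bu$. The linear inequalities $v\in\mathbb U$, $Ab_G+Bv\in C$ have a solution, and $u$ violates them by at most $ct$. By Hoffman's bound [12], the distance to a non-empty polyhedron is at most a constant times the violation of its inequalities. So some solution $v$ lies within $ct$ of $u$.

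Hence $x^+$ is within $ct$ of the point $Ab_G+Bv\in\sigma(G)$, and $s(x^+)\le ct$ for every slack that vanishes on $\sigma(G)$. The other slacks satisfy $s(x^+)\le(M/\beta)s(p_{\sigma(G)})$. By (4) and (2),

$$F(p_G)\ge F(p_{\sigma(G)})-K-c\nu. \tag{5}$$

*Inclusion arcs.* Let $G\subsetneq H$, and put $\psi(r)=F((1-r)p_H+rp_G)$ for $r\in[0,1]$. Choose a slack $s$ that vanishes on $G$ but not on $H$. On the line through $p_H$ and $p_G$, it reaches zero at $r=1+\delta$, where

$$\delta=\frac{t}{(1-t)s(b_H)}\le\frac{2t}{\beta}.$$

That point is outside $\mathrm{Int}(C')$, so Lemma II.1(a) gives $\psi''(r)\ge(1+\delta-r)^{-2}$. Thus $\psi(r)+\log(1+\delta-r)$ is convex, and

$$\psi(1)\ge2\psi(\tfrac12)-\psi(0)+\log\frac{(\frac12+\delta)^2}{\delta(1+\delta)}\ge2\psi(\tfrac12)-\psi(0)+\log\frac1{4\delta}.$$

A slack that vanishes on $H$ equals $t$ on the whole segment, and every other slack is at least $\beta$ at $p_H$. So (4) with $L=M/\beta$ gives $\psi(0)\le\psi(\frac12)+c\nu$. Since $\nu\ge1$, we obtain

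$$F(p_G)\ge F(p_H)+\log(1/t)-c\nu. \tag{6}$$

*Summation.* Adding (5) and (6) along a walk from $G$ to $H$ yields

$$F(p_G)\ge F(p_H)+\ell\log(1/t)-c(\nu+K).$$

This proves the claim for closed walks. For any walk, (4) with $L=M/t$ gives $F(p_G)\le F(p_H)+\nu\log(2M/t)$, which proves the other claim. ∎

### C. Construction of an optimal barrier

We first show that each additional logarithmic singularity can be obtained for one unit of the parameter.

**Lemma III.3.** *Let $g_1,\dots,g_k$ be continuous concave functions on $C$, positive on $\mathrm{Int}(C)$. There is an $(n+k)$-barrier $F$ on $C$ such that $F-\Phi_C+\sum_j\log g_j$ is bounded.*

*Proof.* Let $\hat C=\{(x,y):x\in C,\ 0\le y_j\le g_j(x)\}$ and $F(x)=\min_y\Phi_{\hat C}(x,y)$. By Lemma II.1(c) and (d), $F$ is an $(n+k)$-barrier.

The polar of $\hat C-(x,y)$ contains $(C-x)^\circ\times\{0\}$ and the points $(0,-e_j/y_j)$, where $e_j$ is the $j$th unit vector. The convex hull of these has volume

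$$\frac{n!}{(n+k)!}\,\mathrm{vol}\,(C-x)^\circ\prod_j y_j^{-1}.$$

Since $y_j\le g_j(x)$, this gives the lower bound on $F$.

For the upper bound, take $y_j=g_j(x)/2$. By concavity, $g_j\ge\frac34g_j(x)$ on $x+\frac14(C-x)$. Hence $\hat C-(x,y)$ contains $\frac14(C-x)\times\prod_j[-g_j(x)/4,\,g_j(x)/4]$. Its polar therefore lies in $4(C-x)^\circ\times\prod_j[-4/g_j(x),\,4/g_j(x)]$. ∎

**Lemma III.4.** *If $D=D(C)$ is finite, there is a $D$-barrier $F$ on $C$ with the following property. Fix faces $H_0\subseteq\dots\subseteq H_n=C$ and points $q_i\in\mathrm{ri}(H_i)$. For weights $t_i\ge0$ with $\sum_it_i=1$ and $t_n>0$, put*

$$\tau_i=t_i+\dots+t_n,\qquad \lambda_i=\log(\tau_i/\tau_{i+1})\ge0\quad(0\le i<n).$$

*Then, uniformly in the weights,*

$$F\Big(\sum_{i=0}^nt_iq_i\Big)=\sum_{i=0}^{n-1}d(H_i)\lambda_i+O(1). \tag{7}$$

*Proof.* Let $\omega(G)=d(G)-\operatorname{codim}G$. Every inclusion of faces can be refined into steps that change the dimension by one. So (3) shows that $G\subseteq H$ implies $\omega(G)\ge\omega(H)$. Moreover, $\omega$ is integer valued, $\omega(C)=0$, and its maximum is $D-n$, attained at a vertex.

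Let $s_G$ be the sum of the slacks that vanish on $G$. Within $C$, it vanishes exactly on $G$. Define the concave functions

$$g_j=\min\{s_G:\omega(G)\ge j\},\qquad j=1,\dots,D-n,$$

and let $F$ be the $D$-barrier given by Lemma III.3.

Put $x=\sum_it_iq_i$. Let $s$ be any affine function that is non-negative on $C$ and not identically zero. It vanishes at $q_i$ exactly when it vanishes on $H_i$. This happens precisely for $i<k$, for some $k\le n$. So $s(x)$ lies between two positive multiples of $\tau_k$, that is,

$$-\log s(x)=\sum_{i:\ s=0\text{ on }H_i}\lambda_i+O(1). \tag{8}$$

Applying (8) to the functions $s_G$ gives

$$-\log g_j(x)=\max_{G:\,\omega(G)\ge j}\ \sum_{i:\,H_i\subseteq G}\lambda_i+O(1)=\sum_{i:\,\omega(H_i)\ge j}\lambda_i+O(1).$$

For the second equality, note that $H_i\subseteq G$ implies $\omega(H_i)\ge j$. The maximum is attained at the largest $H_i$ with $\omega(H_i)\ge j$, and both sums are empty if there is none. Summing over $j$ gives $\sum_i\omega(H_i)\lambda_i+O(1)$.

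It remains to estimate $\Phi_C$. The polar $(C-x)^\circ$ is the convex hull of the points $-\nabla s/s(x)$, $s\in\mathcal S$. It is the union of the finitely many simplices spanned by the origin and $n$ linearly independent such points. Therefore

$$\Phi_C(x)=\max_I\sum_{s\in I}-\log s(x)+O(1),$$

where $I$ ranges over sets of $n$ slacks with independent gradients.

At most $\operatorname{codim}H_i$ members of $I$ vanish on $H_i$. A single $I$ attains all these bounds: choose a maximal independent set of slacks vanishing on $H_{n-1}$, and extend it in turn for $H_{n-2},\dots,H_0$ and then to a basis. By (8),
$$\Phi_C(x)=\sum_i(\operatorname{codim}H_i)\lambda_i+O(1).$$
Adding the two estimates gives (7). ∎

**Theorem 1.** *For system (1) and every control invariant polytope $C$ with non-empty interior,*

$$\nu^*(C)=D(C).$$

*If the depth is finite, the infimum is attained. If it is infinite, $C$ has no control barrier.*

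*Proof.* Apply Lemma III.2 with $\epsilon=0$ and let $t\to0$. This gives $\nu\ge\ell$ for every walk, so $\nu^*(C)\ge D(C)$.

Now suppose that $D(C)<\infty$, and take $F$ from Lemma III.4. By Lemma III.1, each face $G$ has an input $u_G\in\mathbb U$ with $b_G^+=Ab_G+Bu_G\in\mathrm{ri}(\sigma(G))$. We interpolate these inputs, in the manner of vertex control [13], over the barycentric subdivision defined by the points $b_G$.

Every $x\in\mathrm{Int}(C)$ is a convex combination $\sum_it_ib_{G_i}$ for some chain $G_0\subsetneq\dots\subsetneq G_n=C$, with $t_n>0$. The input $u=\sum_it_iu_{G_i}\in\mathbb U$ gives $x^+=\sum_it_ib^+_{G_i}$. Since $\sigma(G_0)\subseteq\dots\subseteq\sigma(G_n)=C$, the point $x^+$ is interior. Formula (7) applies to both $x$ and $x^+$, with the same $\lambda_i$. By (3),

$$F(x^+)-F(x)=\sum_{i=0}^{n-1}\big(d(\sigma(G_i))-d(G_i)\big)\lambda_i+O(1)\le O(1).$$

There are finitely many chains, so (2) holds for some $K$. ∎

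**Remarks.** The same argument tests the explicit barrier $-\sum_sw_s\log s$ with weights $w_s\ge1$. Let $w(G)$ be the total weight of the slacks that vanish on $G$. This function is a control barrier if and only if $w(\sigma(G))\le w(G)$ for all faces $G$. Indeed, (8) gives (7) with $w$ in place of $d$, which proves sufficiency. Necessity follows from (5) as $t\to0$.

### D. Predictive safe sets

We begin with a system whose depth increases with every step of the horizon. Let $e=(1,0,0)^\top$ and

$$A=3\begin{bmatrix}1&0&0\\-1&1&0\\1&-2&1\end{bmatrix},\qquad B=Ae,\qquad \mathbb U=[-1,1],\qquad \mathbb X_f=\{0\}. \tag{9}$$

Let $\mathbb X=\{x:|a_j^\top x|\le1,\ j=1,2,3\}$, where

$$a_1=(1,-1,0)^\top,\qquad a_2=(1,1,-2)^\top,\qquad a_3=(1,-2,0)^\top.$$

**Lemma III.5.** *System (9) is controllable, and $D(\mathbb X_N^0)\ge N+2$ for every $N\ge3$.*

*Proof.* We have $A^re=3^r(1,-r,r^2)^\top$ for all integers $r$. This gives controllability, so $C=\mathbb X_N^0$ has the origin in its interior.

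Let $z_k=\sum_{i=0}^{k-1}A^{-i}e$, with $z_0=0$. The sums $a_j^\top z_k$ have the terms

$$3^{-i}(1-i),\qquad 3^{-i}(1-i)(1+2i),\qquad 3^{-i}(1-2i).$$

In each case the first term is $1$ and the later terms are non-positive. The infinite sums are $3/4$, $-3/4$ and $0$. Thus $a_j^\top z_k\in[-3/4,1]$ for $k\ge1$, and $z_k-\mu e\in\mathbb X$ for $\mu\in[0,1/4]$. The input $\mu-1$ takes this point to $z_{k-1}$. Hence all these points lie in $C$ for $1\le k\le N$.

Next we find inequalities that are tight at $z_k$. Let $a$ be a non-negative combination of $a_1$ and $a_2$. Then $a^\top(y-z_1)\le0$ for all $y\in\mathbb X$. Every $x\in C$ starts a trajectory that stays in $\mathbb X$, and along it

$$x_{k-1}-z_1=A^{k-1}(x-z_k)+\sum_{r=1}^{k-1}A^re\,(u_{k-1-r}+1).$$

Consequently, if $a^\top A^re\ge0$ for $1\le r<k$, then

$$a^\top A^{k-1}(x-z_k)\le0\qquad\text{for all }x\in C. \tag{10}$$

We use two choices of $a$:

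- For $a=a_1$, we have $a^\top A^re=3^r(1+r)$.
- For $a=(2k-2)a_1+a_2$, we have $a^\top A^re=3^r(1+r)(2k-1-2r)$.

Both choices satisfy (10), and they give opposite signs to $a^\top A^{k-1}B=a^\top A^ke$. So the line $z_k+\mathbb RB$ meets $C$ only at $z_k$.

Let $y_k=z_k-e/8$ for $2\le k\le N$. Its successors lie on the line $z_{k-1}+\mathbb RB$, so its only safe successor is $z_{k-1}$. By Lemma III.1, $\sigma(G(y_k))=G(z_{k-1})$.

Moreover, $y_k$ is the midpoint of $z_k$ and $z_k-e/4$, so $G(z_k)\subseteq G(y_k)$. The inclusion is strict, because (10) with $a=a_1$ is tight at $z_k$ and strict at $y_k$. Therefore

$$G(z_N)\to G(y_N)\to G(z_{N-1})\to\dots\to G(y_2)\to G(z_1)$$

is a walk of length $N-1$. Finally, $z_1=e$ is a vertex of $\mathbb X$, and hence of $C$, so three more inclusion arcs can be appended. ∎

**Theorem 2.** *Suppose that $[A\ B]$ has rank $n$, and that the terminal set is a control invariant polytope with $\mathbb X_f\subset\mathrm{Int}(\mathbb X_N^0)$.*

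*(a) We have $\nu^*(\mathbb X_N^0)\le n+m(N-1)$.*

*(b) If $n=2$, then $\nu^*(\mathbb X_N^0)\le2+\max\{2,q\}$, where $q$ is the number of edges of $B\mathbb U$.*

*(c) For every $m$ there is a controllable system with $n=3m$ and $\mathbb X_f=\{0\}$ for which equality holds in (a) for all $N\ge3$.*

*Proof.* By Theorem 1 it suffices to bound the depth of $C=\mathbb X_N^0$. A feasible plan from a point of $G$ stays in $C$ and satisfies $x_i\in\sigma^i(G)$. It ends in $\mathrm{Int}(C)$, so $\sigma^N(G)=C$. By monotonicity, $\sigma(C)=C$, and every walk has reached $C$ after $N$ successor arcs.

We may end each walk at its last inclusion arc. It then has at most $N-1$ successor arcs, all between proper faces. Each inclusion arc raises the dimension, so the length is at most $n$ plus the total dimension lost on successor arcs.

(a) By the rank condition, the pairs $(x,u)$ for which $Ax+Bu$ lies in the affine hull of $\sigma(G)$ form an affine space of dimension $\dim\sigma(G)+m$. Its projection contains $G$. So each successor arc loses at most $m$ dimensions.

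(b) No proper face is visited twice. Otherwise we could repeat a closed walk and use more than $N$ successor arcs without reaching $C$. It therefore suffices to count the edges $E$ for which $\sigma(E)$ is a vertex $v$, since each loses one dimension.

Take such an edge and $x\in\mathrm{ri}(E)$. The set $Ax+B\mathbb U$ misses $\mathrm{Int}(C)$, so there is $\eta\ne0$ with

$$\eta^\top(Ax+Bu)\ge\eta^\top y\qquad\text{for all }u\in\mathbb U,\ y\in C. \tag{11}$$

Choosing $y=Ax'+Bu$ to be a safe successor of $x'\in C$ gives $\eta^\top Ax'\le\eta^\top Ax$. If $A^\top\eta=0$, then (11) shows that no state has an interior successor, which contradicts $\sigma(C)=C$. So $A^\top\eta$ is an outer normal of $E$.

If $A$ is singular, at most two edges have a normal in the range of $A^\top$. If $A$ is invertible, then $v-AE$ is a non-degenerate segment in $B\mathbb U$. By (11) with $y=v$, this segment minimizes $\eta^\top$ over $B\mathbb U$. This leaves at most $\max\{2,q\}$ directions $\eta$, and each determines $E$.

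(c) Take $m$ decoupled copies of (9). Faces of the safe set are products, and $\sigma$ acts on each factor. Follow the walk of Lemma III.5 in all factors, taking the successor arcs together and the inclusion arcs one factor at a time. Its length is $m(N+2)=n+m(N-1)$. ∎

For system (9), every control barrier on $\mathbb X_N^0$ thus has parameter at least $N+2$, although the set is three-dimensional. The bound $N\nu_0$ of Lemma II.2 is optimal up to a constant factor.

### E. The maximal safe invariant set

One might hope to avoid a large parameter by shrinking the safe set slightly. The next result determines what this achieves.

**Theorem 3.** *Let $(A,B)$ be controllable, let $\mathbb X_f=\{0\}$, and suppose that $\mathbb X_\infty$ is a polytope. For $0<\epsilon\le1/4$, let $\Lambda(\epsilon)$ be the infimum of $\nu+K$ over all $(\nu,K)$-control barriers on convex bodies $C'$ with $(1-\epsilon)\mathbb X_\infty\subseteq C'\subseteq\mathbb X$.*

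*(a) If $D(\mathbb X_\infty)<\infty$, then $\Lambda$ is bounded.*

*(b) If $D(\mathbb X_\infty)=\infty$, then $\Lambda(\epsilon)=\Theta(\log(1/\epsilon))$, and $W_N$ attains this order for a suitable $N$. Moreover, there is $c>0$ such that, for all $N\ge n$, every $(\nu,K)$-control barrier on $\mathbb X_N^0$ satisfies $\nu+K\ge cN$.*

*Proof.* By controllability, $\rho\mathbb X_\infty\subseteq\mathbb X_n^0$ for some $\rho\in(0,1)$. In particular, $0\in\mathrm{Int}(\mathbb X_\infty)$, and (a) follows from Theorem 1.

For (b), note that $\mathrm{Int}(C')$ is control invariant by (2), so $C'\subseteq\mathbb X_\infty$. Apply Lemma III.2 to a closed walk of positive length, with $\bar x=0$ and $t=2\epsilon$. This gives

$$\nu+K\ge c\log\frac1{2\epsilon} \tag{12}$$

for some $c>0$ independent of $\epsilon$.

The upper bound uses a standard convexity argument. Let $x\in\mathbb X_\infty$ and $\theta\in[0,1]$. Combine a plan that steers $\rho x$ to zero in $n$ steps, with weight $\theta$, and a trajectory from $x$ within $\mathbb X_\infty$, with weight $1-\theta$. The result steers $(1-(1-\rho)\theta)x$ safely into $(1-\theta)\mathbb X_\infty$ in $n$ steps. By induction,

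$$\big(1-(1-\rho)^{\lfloor N/n\rfloor}\big)\mathbb X_\infty\subseteq\mathbb X_N^0. \tag{13}$$

So a horizon $N=O(\log(1/\epsilon))$ suffices, and Lemma II.2 gives $\Lambda(\epsilon)\le N\nu_0$. Combining (12) and (13) gives the last claim for large $N$. The remaining horizons are covered by reducing $c$, since $\nu\ge1$. ∎

## IV. Examples

We compute the depth of two planar maximal safe invariant sets by hand. The first has the smallest possible depth, and the second has infinite depth.

### A. Unstable linear example

The linear example of [1] is

$$x^+=\begin{bmatrix}1.5&1\\0&1\end{bmatrix}x+\begin{bmatrix}0.5\\0.5\end{bmatrix}u,\qquad\|x\|_\infty\le1,\quad|u|\le1.5.$$

Keeping $|x_1^+|\le1$ requires $|1.5x_1+x_2|\le1.75$. This cuts $\mathbb X$ down to a hexagon with vertices $\pm v_1,\pm v_2,\pm v_3$, where $v_1=(0.5,1)$, $v_2=(1,0.25)$ and $v_3=(1,-1)$.

The only safe successor of $v_1$ is $v_2$, and that of $v_2$ is $(1,-0.5)$. The input $0.5$ takes $v_3$ into the interior. So the hexagon is control invariant and equals $\mathbb X_\infty$.

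The edge $[v_1,v_2]$ is forced into the edge $[v_2,v_3]$, and likewise for their negatives. The other four edges contain $v_3$ or $-v_3$ and so have interior successors. No successor arc lowers the dimension, and $\nu^*(\mathbb X_\infty)=2$. By the remarks after Theorem 1, the ordinary logarithmic barrier of the hexagon is also a control barrier.

### B. Non-minimum-phase example

Consider

$$x_1^+=x_2+u,\qquad x_2^+=x_2-u,\qquad\|x\|_\infty\le1,\quad|u|\le1.$$

This system is controllable. The input $u=0$ keeps the square invariant and never increases $\|x\|_\infty$. So $\mathbb X_\infty=\mathbb X$, and it has a simple nonsmooth CBF.

On the edge $x_2=1$, however, we have $x_1^++x_2^+=2$. The edge is forced onto its own endpoint $(1,1)$, which gives a closed walk of length one. By Theorem 1, no self-concordant barrier on the square satisfies (2), whatever its parameter.

With $\mathbb X_f=\{0\}$, the predictive safe sets are the rectangles $|x_1|\le1$, $|x_2|\le1-2^{1-N}$. For $N\ge2$, every state in them has an interior successor, so $\nu^*(\mathbb X_N^0)=2$. By Theorem 3, keeping this parameter forces $K$ to grow at least linearly in $N$. Under the non-increase condition $K=0$ of [1], the parameter itself must grow linearly, even in the plane.

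The obstruction is not special to these numbers. Take any controllable planar single-input system with an output constraint $|y|\le1$ of relative degree one and a real zero $\zeta>1$. In suitable coordinates $(y,\chi)$, the input assigns $y^+$ and

$$\chi^+=\zeta\chi-(\zeta-1)y^+.$$

Suppose that the remaining constraints admit the square $|y|,|\chi|\le1$ and the feedback $y^+=\chi$ on it. This square is then invariant, while $\chi$ diverges from any state with $|\chi|>1$. So it equals $\mathbb X_\infty$, and its edge $\chi=1$ is again forced onto the endpoint $(1,1)$.

## V. Conclusion

In this paper we determined the least self-concordance parameter of a CBF on a control invariant polytope of a linear system. It equals the depth of the set, which can exceed the dimension by any amount and can be infinite. The linear growth of the parameter in barrier-based MPC is therefore unavoidable in general.

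The exact formula leaves the constant $K$ free. For $K=0$ we obtained the optimal order in the cases of Theorems 2(c) and 3(b), but no exact value. The optimal barrier involves a volume and is not claimed to be cheap to evaluate. Future work could address efficient barriers with parameter close to the depth, and safe sets that are not polytopes.

## References

[1] J. Huang, H. Wang, K. Margellos, and P. Goulart. Predictive control barrier functions: Bridging model predictive control and control barrier functions. arXiv:2502.08400, 2025.

[2] K. P. Wabersich and M. N. Zeilinger. Predictive control barrier functions: Enhanced safety mechanisms for learning-based control. *IEEE Transactions on Automatic Control*, 68(5):2638–2651, 2023.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control*, 62(8), 2017.

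[4] A. Agrawal and K. Sreenath. Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation. In *Robotics: Science and Systems*, 2017.

[5] A. G. Wills and W. P. Heath. Barrier function based model predictive control. *Automatica*, 40(8), 2004.

[6] C. Feller and C. Ebenbauer. Relaxed logarithmic barrier function based model predictive control of linear systems. *IEEE Transactions on Automatic Control*, 62(3), 2017.

[7] D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, and A. Jadbabaie. Improved sample complexity of imitation learning for barrier model predictive control. arXiv:2410.00859, 2024.

[8] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[9] Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. *Mathematics of Operations Research*, 46(3), 2021.

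[10] R. Hildebrand. A lower bound on the barrier parameter of barriers for convex cones. *Mathematical Programming*, 142:311–329, 2013.

[11] S. Chewi. Lectures on optimization. arXiv:2605.07006, 2026.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 1952.

[13] P.-O. Gutman and M. Cwikel. Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. *IEEE Transactions on Automatic Control*, 31(4), 1986.
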